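\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\step}[1]{\smallskip\textit{\textbf{Step #1:}}}

\title{Multi-Server Private Information Retrieval with Private Coded Side
Information: A Short Proof for Fields of Size $q\ge K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Private Information Retrieval with Private Coded Side Information
(PIR-PCSI). Each of $N$ non-colluding servers holds the same $K$ messages. A
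user holds one random $\F$-linear combination of $M$ of them and wants one
message. No server may learn anything about which message is wanted or which
messages were combined. For $q\ge K$, Kazemi, Karimi, Heidarzadeh and Sprintson
showed that the capacity is $(1+1/N+\dots+1/N^{K-M-1})^{-1}$ when the wanted
message lies outside the combination, and is at least
$(1+1/N+\dots+1/N^{K-M})^{-1}$ when it lies inside. Their proof calls the
private computation scheme of Sun and Jafar as a subroutine.

We give a short, self-contained proof of both results, for all $N$, $K$, $M$
and the same fields $q\ge K$. Each answer is given by one formula involving
wedge products. Recoverability is the Leibniz rule, the rate is the binomial
theorem, and privacy holds because each query is uniform on a fixed group. In
the first setting, the required message length also falls from
$N^{\binom{K}{M+1}}$ symbols to $N^{K-M}$.
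\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) asks how a user can download one of $K$
messages, stored on each of $N$ servers, without telling any single server which
one it is~\cite{CGKS}. The best possible download rate is
$(1+1/N+\dots+1/N^{K-1})^{-1}$~\cite{SJpir}. If the user already knows $M$ other
messages, whose indices must also stay hidden, the same formula holds with $K-M$
in place of $K$. This was shown in~\cite{Kadhe} for one server and
in~\cite{CWJ} for several.

In PIR with Private Coded Side Information (PIR-PCSI), the user knows only one
linear combination of $M$ messages. Heidarzadeh, Kazemi and
Sprintson~\cite{HKS} treated one server by means of Generalized Reed--Solomon
(GRS) codes, and Lu and Jafar~\cite{LJ} later showed that the single-server
capacity depends on the field. For several servers and $q\ge K$, Kazemi, Karimi,
Heidarzadeh and Sprintson~\cite{KKHS} proved that a combination not involving the
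demand gives the same capacity as $M$ separate messages. Their theorem is the
subject of this paper.

The protocol of~\cite{KKHS} forms $K-M$ coded messages with a GRS code, lists
$\binom{K}{M+1}$ linear functions of them, and retrieves one function with the
Private Computation (PC) scheme of Sun and Jafar~\cite{SJpc}. Most of the
difficulty lies in that scheme. It starts from a PIR scheme that treats all the
functions as messages, and assigns symbol indices and signs by dedicated
algorithms. One must then prove that these assignments hide the demand, and that
enough of the requested symbols are redundant for the answers to be compressed
to the optimal length. Later work on related problems calls the same
scheme~\cite{EH} or develops further sign assignments and redundancy
arguments~\cite{OLRK,Gholami}. A different PC scheme~\cite{MM} is optimal for two
servers and binary coefficients, but not in general. The scheme of~\cite{ErH} has
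very short messages, but is for uncoded side information and $N\ge M+1$. We know
of no earlier proof of the theorem of~\cite{KKHS} that avoids the machinery
of~\cite{SJpc}.

\subsection{Main Contributions}

We prove both theorems of~\cite{KKHS}, under the assumption $q\ge K$ made there,
using only the definition of exterior powers and basic properties of entropy.
The new part is the protocol. Every server applies an invertible matrix to the
messages, reads the result as a list of elements of the exterior algebra of
$\F^{K-M}$, and returns sums of wedge products. These answers already have the
optimal length. Thus no list of candidate functions, index assignment, sign
assignment or removal of redundancy is needed. Each block of the result is
decoded from at most three answer blocks, without recursion.

Several ingredients are borrowed. The GRS construction is from~\cite{HKS}, and
the plan of following it by the private retrieval of a linear function is
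from~\cite{KKHS}. The $(N-1)$-ary tree of blocks is modeled on the query tree
of~\cite{SJpc}, whose alternating sums suggested the wedge product. Subtracting
the answers to two related queries goes back to~\cite{CGKS}, and random
invertible matrices are used to hide queries in~\cite{SJcoll,CWJ}.
Identity~\eqref{eq:leibniz} below is the classical homotopy formula for the
Koszul complex. Exterior algebra has been used before for storage
codes~\cite{DLW}, and to build query spaces for PIR with colluding
servers~\cite{STXZ}. Our converse is the induction of~\cite{SJpir,CWJ}, written
out to make the proof complete.

\section{Problem Formulation}

The model is that of~\cite{KKHS}. Bold letters are random variables, and
$[i]=\{1,\dots,i\}$. Each of $N\ge1$ servers stores the messages
$X=(X_1,\dots,X_K)$, which are independent and uniform in $\mathbb{F}_{q^m}$. We
use $\mathbb{F}_{q^m}$ only as an $m$-dimensional vector space over $\F$. Put
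$L=m\log_2q$, and $X_J=(X_j)_{j\in J}$ for $J\subseteq[K]$.

The user knows a uniformly random $M$-subset $S$ of $[K]$, coefficients
$C=(c_j)_{j\in S}$, and the \emph{side information} $Y=\sum_{j\in S}c_jX_j$. The
user wants $X_W$, where the \emph{demand index} $W$ follows one of two models,
known to the servers:
\begin{itemize}
\item Model I ($1\le M\le K-1$): given $S$, the index $W$ is uniform on
$[K]\setminus S$;
\item Model II ($2\le M\le K$): given $S$, the index $W$ is uniform on $S$.
\end{itemize}
Given $(W,S)$, the $c_j$ are independent and uniform in
$\F^\times=\F\setminus\{0\}$. The messages are independent of $(\bW,\bS,\bC)$.

From $(W,S,C,Y)$ and private randomness, the user forms queries
$Q=(Q_1,\dots,Q_N)$. Server $n$ receives $Q_n$ and returns an answer $A_n$, which
is a function of $(Q_n,X)$. With $A=(A_1,\dots,A_N)$, a protocol must satisfy
\begin{align*}
H(\bX_{\bW}\mid\bA,\bQ,\bY,\bW,\bS,\bC)&=0 &&\text{(recoverability)},\\
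I(\bW,\bS;\bQ_n,\bA_n,\bX)&=0\quad\text{for all }n\in[N]
&&\text{($(W,S)$-privacy)}.
\end{align*}
Its \emph{rate} is $L/H(\bA)$. The \emph{capacity} is the supremum of the rate
over all protocols and message lengths $m$. The two models define the
PIR-PCSI--I and PIR-PCSI--II problems, with capacities $C_{\mathrm I}$ and
$C_{\mathrm{II}}$. We abbreviate
\[
\Psi(k)=1+\frac1N+\dots+\frac1{N^{k-1}},\qquad \Psi(0)=0 .
\]

\section{Main Results}

The two capacity statements below are Theorems~1 and~2 of~\cite{KKHS}. We prove
them in Sections~\ref{sec:I} and~\ref{sec:II}.

\begin{theorem}\label{thm:I}
Let $N\ge1$, $1\le M\le K-1$ and $q\ge K$. Then
\[
C_{\mathrm I}=\Bigl(1+\frac1N+\dots+\frac1{N^{K-M-1}}\Bigr)^{-1},
\]
and this rate is attained with $m=N^{K-M}$.
\end{theorem}

In~\cite{KKHS}, the hypothesis $q\ge K$ is stated with the protocols. Some
hypothesis on the field is needed: for $N=1$, $q=2$ and $M\le K/2$, the capacity
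is $1/(K-1)$~\cite[Theorem~8]{LJ}. Our upper bound holds for every $q$, so the
formula also holds if the supremum defining the capacity is taken over fields as
well.

\begin{theorem}\label{thm:II}
Let $N\ge1$, $2\le M\le K$ and $q\ge K$. Then
\[
C_{\mathrm{II}}\ge\Bigl(1+\frac1N+\dots+\frac1{N^{K-M}}\Bigr)^{-1},
\]
and $m=N^{K-M+1}$ suffices for this bound.
\end{theorem}

Applying the same queries to consecutive segments of the messages handles every
multiple of these lengths. This includes the lengths $N^{\binom K{M+1}}$ and
$N^{\binom KM}$ used in~\cite{KKHS}.

\section{The PIR-PCSI--I Problem}\label{sec:I}

We first give the protocol and its analysis, and then the converse. Put $r=K-M$,
and fix distinct public elements $\omega_1,\dots,\omega_K\in\F$.

Let $\Lambda^k$ be the $k$-th exterior power of $\F^r$. It has dimension
$\binom rk$; in particular $\Lambda^0=\F$ and $\Lambda^{-1}=\Lambda^{r+1}=0$. A
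linear functional $\varphi$ on $\F^r$ defines the linear \emph{contraction}
$\partial:\Lambda^k\to\Lambda^{k-1}$ by
\[
\partial(u_1\wedge\dots\wedge u_k)=\sum_{i=1}^k(-1)^{i-1}\varphi(u_i)\,
u_1\wedge\dots\wedge u_{i-1}\wedge u_{i+1}\wedge\dots\wedge u_k .
\]
This is well defined in every characteristic, since the right side is multilinear
and vanishes when two adjacent factors are equal. Separating the first term of
the sum from the rest gives the Leibniz rule
\begin{equation}\label{eq:leibniz}
\partial(v\wedge y)+v\wedge\partial y=\varphi(v)\,y
\qquad(v\in\F^r,\ y\in\Lambda^k).
\end{equation}

Below, $t$ ranges over the strings of length $|t|\le r$ with letters in $[N-1]$.
This includes the empty string $\epsilon$, which is the only string when $N=1$.
We write $tn$ for $t$ followed by the letter $n$. Define
\[
U=\bigoplus_t\Lambda^{|t|},\qquad\text{so that}\qquad
\dim U=\sum_{k=0}^r(N-1)^k\binom rk=N^r .
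\]
Take $m=N^r$ and identify the message space with $U$ by a fixed linear
isomorphism. An element $y\in U$ has one block $y_t\in\Lambda^{|t|}$ for each
string $t$.

\medskip
\noindent\textbf{Wedge Protocol I.}

\step{1} As in~\cite{HKS}, the user forms the polynomial
$p(x)=\prod_{j\notin S\cup\{W\}}(x-\omega_j)=\sum_{i=0}^{r-1}p_ix^i$. The user
sets $\beta_j=c_j/p(\omega_j)$ for $j\in S$, and draws the remaining entries of
$\beta=(\beta_1,\dots,\beta_K)$ independently and uniformly from $\F^\times$. Let
\[
v_j=\beta_j(1,\omega_j,\dots,\omega_j^{r-1})\in\F^r,\qquad
\varphi(z_0,\dots,z_{r-1})=\sum_{i=0}^{r-1}p_iz_i .
\]
Then $\varphi(v_j)=\beta_jp(\omega_j)$, and so
\begin{equation}\label{eq:Z}
Z:=\sum_{j=1}^K\varphi(v_j)X_j=Y+\gamma X_W ,
\end{equation}
where $\gamma=\beta_Wp(\omega_W)$ is nonzero and known to the user.

\step{2} Let $\partial$ be the contraction by this $\varphi$. For $n\in[N-1]$,
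define $T_n:U\to U$ by
\[
(T_ny)_t=\partial y_{tn}\quad\text{if }|t|<r,\qquad
(T_ny)_t=0\quad\text{if }|t|=r .
\]
The user draws a uniformly random invertible linear map $G\in\mathrm{GL}(U)$,
independently of everything else, and sends $Q_n=(\beta,G_n)$ to server $n$,
where
\[
G_N=G,\qquad G_n=(I+T_n)G\quad\text{for }n\in[N-1].
\]

\step{3} Server $n$ computes the $v_j$ from $\beta$ and returns, for every
string $t$,
\begin{equation}\label{eq:answer}
A_{n,t}=\sum_{j=1}^Kv_j\wedge(G_nX_j)_t\ \in\ \Lambda^{|t|+1}.
\end{equation}
For $|t|=r$ this is zero, and nothing is transmitted.

\step{4} The user computes the blocks of $GZ$ as
\begin{equation}\label{eq:decode}
(GZ)_\epsilon=\partial A_{N,\epsilon},\qquad
(GZ)_{tn}=\partial A_{N,tn}+A_{n,t}-A_{N,t}\quad(|t|<r,\ n\in[N-1]),
\end{equation}
applies $G^{-1}$, and outputs $X_W=\gamma^{-1}(Z-Y)$.

\medskip
\noindent\textbf{Example 1.} For comparison, take the data
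of~\cite[Example~1]{KKHS}: $N=2$, $K=4$, $q=5$, $W=1$, $Y=X_2+X_3$,
$\omega=(0,1,2,3)$ and $\beta=(1,2,4,2)$. Here $r=2$, $m=4$ and $p(x)=2+x$. The
vectors $v_j$ are $(1,0)$, $(2,2)$, $(4,3)$, $(2,1)$. Put
\[
a=G(X_1+2X_2+4X_3+2X_4),\qquad b=G(2X_2+3X_3+X_4),
\]
so that $Z=Y+2X_1$ and $GZ=2a+b$. Let $e_0,e_1$ be the standard basis of
$\mathbb F_5^2$, and let $a_i,b_i$ be the coordinates of $a,b$ in the basis
$1,e_0,e_1,e_0\wedge e_1$ of $U$. The answers~\eqref{eq:answer} are as follows.
\[
\begin{array}{|l|l|}\hline
\text{Server 1}&\text{Server 2}\\\hline
f_1=a_1+2a_2+a_3 & g_1=a_1\\
f_2=b_1+2b_2+b_3 & g_2=b_1\\
f_3=a_3-b_2+2a_4+b_4 & g_3=a_3-b_2\\\hline
\end{array}
\]
Formula~\eqref{eq:decode} reads
\[
2a+b=(2g_1+g_2,\ \ f_1-g_1-g_3,\ \ f_2-g_2+2g_3,\ \ f_3-g_3).
\]
The user obtains $4$ symbols from $6$, where~\cite{KKHS} obtains $16$ from $24$.

\begin{lemma}\label{lem:ach}
For $q\ge K$, Wedge Protocol I is recoverable and $(W,S)$-private, and
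$H(\bA)\le L\,\Psi(r)$.
\end{lemma}

\begin{proof}
\emph{Recoverability.} By~\eqref{eq:Z}, it suffices to verify~\eqref{eq:decode}.
For a string $s$, apply~\eqref{eq:leibniz} with $v=v_j$ and $y=(GX_j)_s$, and sum
over $j$:
\[
(GZ)_s=\partial A_{N,s}+\sum_jv_j\wedge\partial\bigl((GX_j)_s\bigr).
\]
If $s=\epsilon$, the last sum vanishes because $\partial$ is zero on $\Lambda^0$.
If $s=tn$, it equals $\sum_jv_j\wedge(T_nGX_j)_t$, which is $A_{n,t}-A_{N,t}$.

\emph{Privacy.} Condition on any values of $(\bW,\bS,\bX)$. This fixes $p$ and the
maps $T_n$. The $c_j$ are still independent and uniform in $\F^\times$, so $\beta$
is uniform on $(\F^\times)^K$. Each $T_n$ moves blocks to shorter strings, so it
is nilpotent, and $I+T_n\in\mathrm{GL}(U)$. Hence every $G_n$, like $G$, is
uniform on $\mathrm{GL}(U)$ and independent of $\beta$. Thus $\bQ_n$ is uniform on
$(\F^\times)^K\times\mathrm{GL}(U)$, whatever values we conditioned on. Since
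$\bX$ is independent of $(\bW,\bS)$, so is the pair $(\bQ_n,\bX)$, and this pair
determines $\bA_n$.

\emph{Rate.} Each server returns
\[
\sum_{k=0}^{r-1}(N-1)^k\binom r{k+1}=1+N+\dots+N^{r-1}
\]
symbols of $\F$. Indeed, both sides equal $(N^r-1)/(N-1)$ if $N\ge2$, and both
equal $r$ if $N=1$. Therefore
$H(\bA)\le(N+N^2+\dots+N^r)\log_2q=L\,\Psi(r)$.
\end{proof}

\begin{lemma}\label{lem:conv}
For all $q$ and $m$, every PIR-PCSI--I protocol satisfies
$H(\bA)\ge L\,\Psi(K-M)$.
\end{lemma}

\begin{proof}
For $J\subseteq[K]$, let $h(J)=\sum_{n=1}^NH(\bA_n\mid\bQ_n,\bX_J)$. Fix an
$M$-set $S$, a set $J\supseteq S$ and an index $W\notin J$. Put $J'=J\cup\{W\}$
and $\bR=(\bQ,\bC)$, and write $H_*$ for entropy conditioned on the event
$(\bW,\bS)=(W,S)$. By privacy, $h$ is unchanged if $H$ is replaced by $H_*$.

On this event, the queries depend on the messages only through $\bX_S$. So the
messages outside $J$ are independent, uniform, and jointly independent of
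$(\bR,\bX_J)$. Also $(\bR,\bX_J)$ determines $\bY$, so $(\bA,\bR,\bX_J)$
determines $\bX_W$. The chain rule now gives
\begin{align}
H_*(\bA\mid\bR,\bX_J)&=L+H_*(\bA\mid\bR,\bX_{J'})\notag\\
&\ge L+\frac1N\sum_{n=1}^NH_*(\bA_n\mid\bR,\bX_{J'})
\ =\ L+\frac{h(J')}N.\label{eq:step}
\end{align}
For the last equality, note that given $(\bQ_n,\bX_{J'})$, the answer $\bA_n$ is a
function of the messages outside $J'$, which are independent of
$(\bR,\bX_{J'})$.

The left side of~\eqref{eq:step} is at most $h(J)$, by subadditivity and because
conditioning reduces entropy. Hence $h(J)\ge L+h(J\cup\{W\})/N$ whenever
$|J|\ge M$ and $W\notin J$. Downward induction from $h([K])=0$ gives
$h(J)\ge L\,\Psi(K-|J|)$ for $|J|\ge M$. Now~\eqref{eq:step} with $J=S$ yields
\[
H_*(\bA)\ge L+\frac LN\,\Psi(K-M-1)=L\,\Psi(K-M).
\]
Averaging over $(W,S)$, we get $H(\bA)\ge H(\bA\mid\bW,\bS)\ge L\,\Psi(K-M)$.
\end{proof}

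Lemmas~\ref{lem:ach} and~\ref{lem:conv} together prove Theorem~\ref{thm:I}.

\section{The PIR-PCSI--II Problem}\label{sec:II}

If $q=2$, the hypotheses of Theorem~\ref{thm:II} force $K=M=2$. The user then
always downloads $X_1$ from the first server, and learns both messages at rate
$1$. So assume $q\ge3$.

\medskip
\noindent\textbf{Wedge Protocol II.} Put $r=K-M+1$. Steps 2--4 are unchanged, and
Step 1 is modified as in~\cite{HKS}.

\step{1} The user forms $p(x)=\prod_{j\notin S}(x-\omega_j)$, which has degree
$r-1$, and draws $c'$ uniformly from $\F^\times\setminus\{c_W\}$. The user sets
$\beta_W=c'/p(\omega_W)$ and $\beta_j=c_j/p(\omega_j)$ for
$j\in S\setminus\{W\}$. The other $\beta_j$, the vectors $v_j$ and the functional
$\varphi$ are obtained as before.

\begin{lemma}\label{lem:II}
For $q\ge\max(K,3)$, Wedge Protocol II is recoverable and $(W,S)$-private, and
$H(\bA)\le L\,\Psi(K-M+1)$.
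\end{lemma}

\begin{proof}
Equation~\eqref{eq:Z} holds with $\gamma=c'-c_W\ne0$. Given $(W,S)$, the
polynomial $p$ is fixed, and $c'$ is uniform on $\F^\times$ by symmetry and
independent of the $c_j$ with $j\ne W$. So $\beta$ is again uniform on
$(\F^\times)^K$ and independent of $(\bW,\bS,\bX)$. The proof of
Lemma~\ref{lem:ach} uses nothing else about Step~1, so it applies with
$r=K-M+1$.
\end{proof}

This proves Theorem~\ref{thm:II}.

\section{Conclusion}

For $q\ge K$, the capacity of multi-server PIR-PCSI--I and the lower bound
of~\cite{KKHS} for PIR-PCSI--II follow from a GRS code, the Leibniz rule and the
standard entropy induction. The simplification comes from taking exterior powers
of the $r$-dimensional coefficient space itself, so that the linear dependencies
among the possible demands never produce redundant symbols. Each query contains a
dense $m\times m$ matrix; the rate does not count this upload, and we have not
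tried to minimize it. We make no claim that the bound of Theorem~\ref{thm:II} is
tight. For one server it can be exceeded over suitable fields~\cite[Theorem~1]{LJ}.

\end{document}
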